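# The Canonical Rank of Quantics Tensors of Exponential Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling an exponential polynomial on $N=q^L$ equispaced points per direction and folding the samples gives a quantics tensor whose tensor train ranks are bounded in $L$. We ask for its canonical (CP) rank. For every exponential polynomial in one variable, and every separable one in $d$ variables, we prove that the rank over $\mathbb R$ or $\mathbb C$ is $\kappa L+O(1)$. The integer $\kappa$ is explicit and comes from Hermite–Padé approximation of the exponential function. The lower bound holds for all multivariate exponential polynomials. For a univariate polynomial of degree $m\ge1$ the rank is $(m-\lfloor m/q\rfloor)L+O(m^2\log(m+1))$, with an absolute constant. For multivariate polynomials with coordinate degrees less than $q$ and nonzero top coefficient, and $L\ge3$, we find the complex rank exactly. In particular, the tensor product of $W$-states of orders $L_1,\dots,L_d\ge3$ has complex rank $2^{d-1}(L_1+\dots+L_d-2d+2)$, so the best known upper bound is always attained.

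*AMS Subject Classification:* 15A69, 41A21, 65F99, 68Q17

*Key words:* quantics folding, canonical rank, exponential polynomials, Hermite–Padé approximation, $W$-states.

## 1 Introduction

### 1.1 Canonical and tensor train ranks of folded vectors

The quantics method of Khoromskij [11] regards a vector of length $N=q^L$ as a $q\times\dots\times q$ tensor of order $L$. Exponentials then have canonical rank 1, and sines have complex canonical rank at most 2. Polynomials of degree $m$ have tensor train (QTT) ranks at most $m+1$ on a uniform grid, and at most $2m+1$ on Chebyshev nodes.

The concluding section of [11] speaks of uniform canonical and QTT rank estimates for these classes together. For polynomials on a uniform grid, however, only the QTT ranks are uniform. The image of $f(x)=x$ is equivalent to the $W$-state, whose canonical rank is $L$. The canonical quantics format was later studied numerically in [12], where it is noted that exact ranks are unknown even for simple functions.

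This suggests the following question. *What is the canonical rank of the quantics images of the basic examples in [11], and how does it depend on the function, the base $q$ and the field?* Unfolding matrices cannot answer it, since their ranks are bounded independently of $L$.

### 1.2 Why Padé approximation enters

Write a grid point as $x=\sum_kj_kw_k$, with digits $j_k$ and weights $w_k=hq^{k-1}$. The following example shows the mechanism.

**Proposition 1.1** *For $q=2$, the quantics image of a quadratic polynomial $f$ has canonical rank at most $L+1$.*

*Proof.* We have $f(x)=f(\partial_t)e^{xt}|_{t=0}$, which depends only on $e^{xt}$ modulo $t^3$. Since $e^{wt}\equiv(1+wt/2)/(1-wt/2)$ modulo $t^3$, the image is obtained by applying a scalar linear functional entrywise to

$$\bigotimes_{k=1}^L\begin{bmatrix}1-w_kt/2\\ 1+w_kt/2\end{bmatrix}.$$

This is a polynomial of degree $L$ in $t$ whose values are rank-1 tensors. Interpolate at $L+1$ points. ∎

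For degree $m$, diagonal Padé approximants give about $mL/2$ terms, half of what Taylor polynomials give. Our main task is to show that no decomposition does asymptotically better.

### 1.3 Earlier rank bounds

Several special cases are known. The ranks of $W$-states and Dicke states are given in [6]. The sine of a sum of $L$ variables has a real representation with $L$ terms [15]. The substitution method gives the lower bound $(L-1)m+1$ for the triangular Hankel tensors that correspond to univariate polynomials of degree $m<q$ [2]. In that range one digit sees the whole space of derivatives of $f$. This fails for $m\ge q$, and we know of no earlier determination of the growth rate for binary polynomials of degree $m\ge3$.

The binary image of $x_1\cdots x_d$ is equivalent to a tensor product of $W$-states, of orders $L_1,\dots,L_d$ if direction $\ell$ has $L_\ell$ digits. Improving on [3], Canino, Casarotti and Santarsiero [5] bound its rank from above by $2^{d-1}(\sum L_\ell-2d+2)$. This bound was known to be attained for $d=2$, $L_1=L_2=3$ [7]. For equal orders $L$, Zuiddam's result on Kronecker powers [16] implies the lower bound $(L-o(1))2^d$ as $d\to\infty$, which is smaller by a factor of order $d$.

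Our upper bounds combine Hermite's approximants [10, 14] with evaluation and interpolation on curves, as in [4, 8, 3, 5]. The lower bound is in the tradition of Alder and Strassen [1]. It measures the growth of products of subspaces in an algebra $A\times\mathbb F^R$, a device also used by Li [13] for tensors with a Hankel summand. What we add is an estimate of the growth caused by a single digit (Lemmas 2.3(B) and 2.4), which matches the Hermite–Padé degree.

### 1.4 Main results and plan

Section 2 attaches an explicit integer $\kappa$ to each exponential polynomial and proves that the canonical rank is at least $\kappa L-O(1)$. It proves the matching upper bound for functions of *product type*, a class containing all univariate and all separable exponential polynomials (Theorem 2.2).

Section 3 treats model functions. Theorem 3.1 gives an error term for univariate polynomials with explicit dependence on the degree. Theorem 3.5 gives exact complex ranks for a class of multivariate polynomials, and Corollary 3.6 settles the rank of products of $W$-states. Corollary 3.7 deals with Chebyshev nodes. All results concern exact representation.

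## 2 Canonical rank in the quantics format

### 2.1 Notation and the main theorem

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $q\ge2$, $N=q^L$ and $0<h\le1/(N-1)$. The weights $w_k=hq^{k-1}$, $k=1,\dots,L$, are distinct and lie in $(0,1]$. The *quantics image* of $f:\mathbb R^d\to\mathbb F$ is the tensor of order $dL$ given by

$$Q_Lf(\mathbf j)=f(x_1,\dots,x_d),\qquad x_\ell=\sum_{k=1}^Lj_{\ell,k}w_k,\quad 0\le j_{\ell,k}<q.$$

Its modes are the pairs $\nu=(\ell,k)$. We write $\operatorname{rank}_{\mathbb F}$ for the least number of rank-1 terms over $\mathbb F$.

Let $f\ne0$ be an exponential polynomial, so that its partial derivatives span a finite-dimensional space. Put

$$\operatorname{Ann}f=\{a\in\mathbb F[t_1,\dots,t_d]:a(\partial)f=0\},\qquad A=\mathbb F[t_1,\dots,t_d]/\operatorname{Ann}f,\qquad n=\dim A,$$

and $\varphi(a)=(a(\partial)f)(0)$. Since $f$ is analytic, $\varphi$ is *nondegenerate*: if $\varphi(ab)=0$ for all $b\in A$, then $a=0$. Taylor's formula gives $f(x)=\varphi(e^{x\cdot t})$, and hence

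$$Q_Lf(\mathbf j)=\varphi\Big(\prod_{\ell,k}e^{j_{\ell,k}w_kt_\ell}\Big).\tag{2.1}$$

**Definition 2.1** Let $e_{\ell,i}$ be the degrees of the elementary divisors, over $\mathbb F$, of multiplication by $t_\ell$ on $A$. Equivalently, these are the elementary divisors of $\partial_\ell$ on the space of derivatives of $f$. Set

$$\kappa_\ell=\sum_i\big(e_{\ell,i}-\lceil e_{\ell,i}/q\rceil\big),\qquad \kappa=\kappa_{\mathbb F}(f)=\sum_{\ell=1}^d\kappa_\ell .$$

We say that $f$ is of *product type* if $\operatorname{Ann}f=(g_1(t_1),\dots,g_d(t_d))$ for some monic polynomials $g_\ell$.

Every univariate exponential polynomial is of product type, and so is every separable one, $f_1(x_1)\cdots f_d(x_d)$. So is every polynomial of degree $m_\ell$ in $x_\ell$ whose coefficient of $x_1^{m_1}\cdots x_d^{m_d}$ is nonzero. Indeed, any ideal strictly larger than $(t_1^{m_1+1},\dots,t_d^{m_d+1})$ contains $t_1^{m_1}\cdots t_d^{m_d}$.

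For $f$ of product type, put $n_\ell=\deg g_\ell$, so that $n=\prod n_\ell$. As a module over $\mathbb F[t_\ell]$, the algebra $A$ consists of $n/n_\ell$ copies of $\mathbb F[t]/(g_\ell)$. Therefore

$$\kappa=\sum_{\ell=1}^d\delta(g_\ell)\prod_{\ell'\ne\ell}n_{\ell'},\qquad \delta(g)=\sum_i\big(e_i-\lceil e_i/q\rceil\big),\tag{2.2}$$

where the $e_i$ are the degrees of the prime-power factors of $g$ over $\mathbb F$.

**Theorem 2.2** *Let $f\neq0$ be an $\mathbb F$-valued exponential polynomial. There is a constant $C=C(f,q)$ such that (A) and (B) hold for all $L$ and $h$ as above.*

*(A) $\operatorname{rank}_{\mathbb F}Q_Lf\ge\kappa L-C$.*

*(B) If $f$ is of product type, then $\operatorname{rank}_{\mathbb F}Q_Lf\le\kappa L+C$.*

*(C) The rank is bounded in $L$ if $f$ is a linear combination of exponentials $e^{\lambda\cdot x}$ with $\lambda\in\mathbb F^d$. For every other $f$ it is of exact order $L$.*

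### 2.2 The contribution of one digit

For this subsection, let $A$ be any commutative unital $\mathbb F$-algebra of dimension $n$ with a nondegenerate functional $\varphi$. Consider a tensor

$$T(\mathbf j)=\varphi\Big(\prod_\nu a_{\nu,j_\nu}\Big),\qquad a_{\nu,j}\in A,$$

and assume that each $V_\nu=\operatorname{span}_j\{a_{\nu,j}\}$ contains 1. A product of subspaces means the span of the products of their elements. For a set $I$ of modes we put $V_I=\prod_{\nu\in I}V_\nu$.

Fix a decomposition $T=\sum_{s=1}^R\bigotimes_\nu u_{\nu,s}$ with all vectors $u_{\nu,s}$ nonzero. In the algebra $A\times\mathbb F^R$, with componentwise multiplication, define

$$b_{\nu,j}=\big(a_{\nu,j};\,u_{\nu,1}(j),\dots,u_{\nu,R}(j)\big),\qquad X_I=\prod_{\nu\in I}\operatorname{span}_j\{b_{\nu,j}\}.$$

Fix a set $J$ of modes with $V_J=A$. Call $I$ *admissible* if $I\cap J=\emptyset$ and $V_I=A$. Adding a mode outside $J$ preserves admissibility.

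**Lemma 2.3** *Let $I$ be admissible.*

*(A) $n\le\dim X_I\le R$.*

*(B) There is a finite spanning family $(\sigma_s)_{s\in S}$ of $A$ such that, for all $S'\subset S$ and all $\nu\notin I$,*

$$\dim X_{I\cup\{\nu\}}-\dim X_I\ \ge\ \dim\big(V_\nu\cdot\operatorname{span}\{\sigma_s:s\in S'\}\big)-|S'|.\tag{2.3}$$

*Proof.* (A) The space $X_I$ projects onto $V_I=A$, so its dimension is at least $n$.

The decomposition says that the functional $(a;y)\mapsto\varphi(a)-\sum_sy_s$ vanishes on $X_IX_{I^c}$. If $(a;0)\in X_I$, it follows that $\varphi(aV_{I^c})=0$. Since $V_{I^c}\supset V_J=A$, we get $a=0$. Thus $X_I$ projects injectively into $\mathbb F^R$.

(B) By this injectivity, there is a set $S\subset\{1,\dots,R\}$ such that the coordinate projection $X_I\to\mathbb F^S$ is bijective. Let $x_s\in X_I$, $s\in S$, be the preimages of the unit vectors, and let $\sigma_s$ be their $A$-components. The $\sigma_s$ span $A$.

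Consider the coordinate projection $\pi:X_{I\cup\{\nu\}}\to\mathbb F^{S\setminus S'}$. For $s\in S\setminus S'$, choose $j$ with $u_{\nu,s}(j)\ne0$. Then $\pi(x_sb_{\nu,j})$ is a nonzero multiple of the $s$-th unit vector. Hence $\pi$ has rank $\dim X_I-|S'|$.

The kernel of $\pi$ contains $x_sb_{\nu,j}$ for all $s\in S'$ and all $j$. The $A$-components of these elements span the space on the right of (2.3). Adding the rank and the nullity proves (2.3). ∎

We have no control over the family $(\sigma_s)$, which depends on the unknown decomposition. The next lemma therefore deals with arbitrary spanning families.

### 2.3 Generating a space from few vectors

We use the normality of the exponential system [14] in the following form.

**(H)** *If the $j$ are distinct real numbers and $\sum_j\alpha_j\ge\mu$, then the functions $\tau^ae^{j\tau}$, $0\le a<\alpha_j$, span the power series in $\tau$ modulo $\tau^\mu$.*

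To see this, decrease the $\alpha_j$ until their sum is $\mu$. The functions then form a fundamental system of a constant-coefficient differential equation of order $\mu$, so their initial data are independent.

**Lemma 2.4** *Let $D$ be an operator on a finite-dimensional $\mathbb F$-space $M$, with elementary divisors of degrees $e_i$, and put $\rho=\sum_i\lceil e_i/q\rceil$. There is $K=K(D,q)$ with the following property. Every finite spanning family of $M$ has $\rho$ members whose span $W$ satisfies*

$$\sum_{j=0}^{q-1}e^{jwD}W=M\tag{2.4}$$

*for all but at most $K$ values $w\in[0,1]$.*

*Proof. Step 1: a grading.* Decompose $M$ into blocks $\mathbb K_i[\tau]/(\tau^{\mu_i})$ on which $D$ acts as $\lambda_i+\tau$. There are two kinds of block:

- $\mathbb K_i=\mathbb F$ and $e_i=\mu_i$;
- $\mathbb F=\mathbb R$, $\mathbb K_i=\mathbb C$, $\operatorname{Im}\lambda_i>0$ and $e_i=2\mu_i$.

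Write $D=\Lambda+\tau$, where $\Lambda$ acts on block $i$ as $\lambda_i$. Put $\rho_i=\lceil e_i/q\rceil$. Let $\alpha_i=\rho_i$ for the first kind and $\alpha_i=\lfloor\rho_i/2\rfloor$ for the second. Call a block *odd* if it is of the second kind and $\rho_i$ is odd. From $q\rho_i\ge e_i$ we obtain

$$q\alpha_i+\lfloor q/2\rfloor\ge\mu_i\ \text{ for odd blocks},\qquad q\alpha_i\ge\mu_i\ \text{ for all others}.\tag{2.5}$$

Give $\mathbb K_i\tau^a$ the degree $a-\alpha_i$ in an odd block, and $a-\alpha_i+\frac12$ in any other block. Splitting by the sign of the degree gives $M=M_-\oplus M_0\oplus M_+$, where

$$M_-=\bigoplus_i\mathbb K_i[\tau]_{<\alpha_i},\qquad M_0=\bigoplus_{i\text{ odd}}\mathbb C\tau^{\alpha_i},\qquad \dim_{\mathbb F}M_-+\dim_{\mathbb C}M_0=\rho .$$

Let $\Gamma_\varepsilon$ multiply vectors of degree $a$ by $\varepsilon^a$. It commutes with $\Lambda$, and $\Gamma_\varepsilon\tau=\varepsilon\tau\Gamma_\varepsilon$.

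*Step 2: the choice of $W$.* First select members of the family whose $M_-$-components form a basis of $M_-$. Subtracting combinations of them from the remaining members gives vectors that span $M_0\oplus M_+$. Select further members so that the $M_0$-components of these corrected vectors form a *complex* basis of $M_0$. Let $Y$ be the real span of that basis.

We have selected $\rho$ members. Their span $W$ has a basis of vectors $v+v'$ of two types. In the first, $v$ runs through a homogeneous basis of $M_-$ and $v'\in M_0\oplus M_+$. In the second, $v$ runs through a basis of $Y$ and $v'\in M_+$. Consequently, in the Grassmannian,

$$\Gamma_\varepsilon W\to M_-\oplus Y\qquad(\varepsilon\downarrow0).\tag{2.6}$$

*Step 3: the limit space generates $M$.* If $\mathbb F=\mathbb R$, complexify all spaces and keep their names. We claim that for some $u\in\mathbb C$,

$$\sum_{j=0}^{q-1}e^{j(u\Lambda+\tau)}(M_-\oplus Y)=M.\tag{2.7}$$

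The space $M_-$ is invariant under $\Lambda$. If there are no odd blocks, (2.7) follows from (H) and (2.5).

Otherwise $M_0=M^\uparrow\oplus M^\downarrow$, where the eigenvalues of $\Lambda$ have positive imaginary part on $M^\uparrow$ and negative imaginary part on $M^\downarrow$. By its construction from a complex basis, $Y$ projects isomorphically onto each of these two summands. Take $u=-\mathrm i\theta$ with $\theta\to+\infty$. Writing $Y$ as a graph over either summand shows that

$$e^{\beta u\Lambda}Y\to M^\uparrow\quad(\beta>0),\qquad e^{\beta u\Lambda}Y\to M^\downarrow\quad(\beta<0).$$

Multiply the left side of (2.7) by the invertible operator $e^{-(q-1)u\Lambda/2}$. Its $j$-th term becomes

$$e^{j\tau}\big(M_-\oplus e^{\beta_ju\Lambda}Y\big),\qquad\beta_j=j-\tfrac{q-1}2 .$$

There are $\lfloor q/2\rfloor$ positive and $\lfloor q/2\rfloor$ negative numbers $\beta_j$. A complexified odd block consists of two copies of $\mathbb C[\tau]/(\tau^{\mu_i})$. In the limit, each copy receives $\tau^ae^{j\tau}$ for all $a<\alpha_i$ and all $j$, as well as $\tau^{\alpha_i}e^{j\tau}$ for $\lfloor q/2\rfloor$ values of $j$. By (H) and (2.5), the limit spaces span all odd blocks. They span the other blocks as before. Spanning is an open condition, so (2.7) holds for large $\theta$.

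*Step 4: counting exceptions.* Fix such a $u$. By (2.6) and openness, (2.7) remains true with $\Gamma_\varepsilon W$ in place of $M_-\oplus Y$ for small $\varepsilon>0$. Applying $\Gamma_\varepsilon^{-1}$ gives

$$\sum_je^{j(u\Lambda+\tau/\varepsilon)}W=M.$$

Now form the matrix with columns $e^{j(u\Lambda+v\tau)}\sigma$, where $0\le j<q$ and $\sigma$ runs through the selected members. We have shown that one of its minors $\Delta(u,v)$ of size $\dim M$ is not identically zero.

This minor is a linear combination of functions $v^ae^{\gamma u}$, with $(a,\gamma)$ in a finite set depending only on $D$ and $q$. The functions $w^ae^{\gamma w}$ are linearly independent. Hence $\Delta(w,w)$ is a nonzero member of a fixed finite-dimensional space of entire functions. Compactness of the unit sphere of that space and Hurwitz's theorem bound the number of its zeros in $[0,1]$ by a constant $K$. Away from these zeros, (2.4) holds. ∎

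### 2.4 Decompositions from Hermite–Padé approximants

The next lemma is Hermite's construction [10], adapted to an arbitrary modulus.

**Lemma 2.5** *Let $g\in\mathbb F[t]$ be monic of degree $e\ge1$. For every sufficiently small $w>0$ there are $P_0,\dots,P_{q-1}\in\mathbb F[t]$ of degree at most $e-\lceil e/q\rceil$ such that $P_0$ is coprime to $g$ and*

$$P_j=e^{jwt}P_0\quad\text{in }\mathbb F[t]/(g).$$

*For $g=t^e$ this holds for every $w>0$.*

*Proof.* Choose integers $\alpha_j\ge\lceil e/q\rceil-1$, $0\le j<q$, with sum $e-1$. The equation $g(\partial)y=0$ has an $e$-dimensional solution space. So it has a nonzero solution $y$ that vanishes to order at least $\alpha_j$ at $jw$ for each $j$. Write

$$\frac{g(t)-g(s)}{t-s}=\sum_{a=0}^{e-1}g_a(t)s^a,\qquad P(x,t)=\sum_{a=0}^{e-1}g_a(t)y^{(a)}(x).$$

Here $\deg g_a=e-1-a$ and $g_{e-1}=1$. We have $(t-\partial_x)P=g(t)y(x)$, so $P(x,t)=e^{xt}P(0,t)$ in $\mathbb F[t]/(g)$. The polynomials $P_j=P(jw,\cdot)$ therefore satisfy the required identities, and $\deg P_j\le e-1-\alpha_j$.

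Normalise the initial data of $y$ to have norm 1. As $w\to0$, every limit of these solutions has a zero of order $e-1$ at the origin. Thus every limit of $P_0$ is a nonzero constant, and $P_0$ is coprime to $g$ for small $w$. For $g=t^e$, rescaling $t$ gives all $w>0$. ∎

**Lemma 2.6** *Let $g_\ell\in\mathbb F[t]$ be monic of degree $n_\ell\ge1$, put $n=\prod n_\ell$, and let $\psi$ be a functional on $\mathbb F[t_1,\dots,t_d]/(g_1(t_1),\dots,g_d(t_d))$. On polynomials of degree at most $D_\ell$ in $t_\ell$, the functional $\psi$ is a linear combination of at most $n(1+\sum_\ell\lfloor D_\ell/n_\ell\rfloor)$ evaluations at points of $\mathbb F^d$.*

*Proof.* Put $a_\ell=\lfloor D_\ell/n_\ell\rfloor$. Choose $G_\ell$ coprime to $g_\ell$, of degree $n_\ell$, with simple real roots.

Every univariate polynomial of degree less than $(a_\ell+1)n_\ell$ has a unique expansion $\sum_{i=0}^{a_\ell}g_\ell^iG_\ell^{a_\ell-i}r_i$ with $\deg r_i<n_\ell$. Uniqueness follows by repeated reduction modulo $g_\ell$, and existence by counting dimensions. Hence, in multi-index notation, a polynomial $P$ of the given degrees can be written as

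$$P=\sum_{0\le i\le a}g^iG^{a-i}r_i(t),\qquad\deg_{t_\ell}r_i<n_\ell .$$

Set $r(c,t)=\sum_ic^{|i|}r_i(t)$. For large real $c$, the equations $g_\ell(t_\ell)=cG_\ell(t_\ell)$ define a product grid of $n$ distinct points in $\mathbb F^d$. On this grid $G^a\neq0$ and $P=G^ar(c,\cdot)$. So the values of $P$ on the grid determine $r(c,\cdot)$ linearly.

Interpolation at $|a|+1$ values of $c$ now determines $r(0,\cdot)=r_0$. This in turn determines $\psi(P)=\psi(G^ar_0)$. ∎

### 2.5 Proof of Theorem 2.2

(A) We apply §2.2 to (2.1), with $V_{\ell,k}=\operatorname{span}\{e^{jw_kt_\ell}:0\le j<q\}$. Choose $k_0\ge1$ with $q^{k_0}\ge n$. We may assume that $L$ is large, since bounded $L$ is absorbed into $C$.

For small $w>0$, the numbers $e^{w\lambda}$ are distinct for distinct eigenvalues $\lambda$ of $t_\ell$. The minimal polynomials of $z=e^{wt_\ell}$ and $t_\ell$ then have the same degree, so $1,z,\dots,z^{n-1}$ span the subalgebra generated by $t_\ell$. Moreover,

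$$V_{\ell,k}\cdots V_{\ell,k+k_0-1}=\operatorname{span}\{e^{jw_kt_\ell}:0\le j<q^{k_0}\}.$$

For large $L$, both $w_1$ and $w_{k_0+1}$ are small. Therefore

$$I_0=\{(\ell,k):k\le k_0\},\qquad J=\{(\ell,k):k_0<k\le2k_0\}$$

satisfy $V_{I_0}=V_J=A$.

Take a shortest decomposition of $Q_Lf$, of length $R$, and enlarge $I=I_0$ one mode at a time, avoiding $J$. Let $K_\ell$ be the constant of Lemma 2.4 for $M=A$ and $D=t_\ell$. The corresponding number $\rho$ equals $n-\kappa_\ell$.

Suppose that more than $K_\ell$ modes in direction $\ell$ lie outside $I\cup J$. Apply Lemma 2.4 to the family supplied by Lemma 2.3(B). Since the weights are distinct, one of these modes satisfies (2.4). By (2.3), adding it increases $\dim X_I$ by at least $n-\rho=\kappa_\ell$.

Repeat this in each direction as long as possible. Lemma 2.3(A) then gives

$$R\ge n+\sum_\ell\kappa_\ell(L-2k_0-K_\ell).$$

(B) By the Chinese remainder theorem, (2.1) is a sum of tensors of the same form, one for each choice of a prime-power factor of every $g_\ell$. The expression (2.2) is additive under this splitting. We may thus assume that each $g_\ell$ is a prime power.

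The weights form a geometric progression in $(0,1]$, so Lemma 2.5 applies to all but $O(1)$ of the modes. For each remaining mode take $P_0=1$, and let $P_j$ be the representative of $e^{jw_kt_\ell}$ of degree less than $n_\ell$. Then

$$Q_Lf(\mathbf j)=\psi\Big(\prod_\nu P_{\nu,j_\nu}\Big),\qquad\psi(a)=\varphi\Big(a\prod_\nu P_{\nu,0}^{-1}\Big).\tag{2.8}$$

The first product has degree at most $D_\ell=\delta(g_\ell)L+O(1)$ in $t_\ell$. Its value at any point is a tensor of rank at most 1 in $\mathbf j$. Lemma 2.6 bounds the rank by $n+n\sum_\ell D_\ell/n_\ell=\kappa L+O(1)$.

(C) Every exponential polynomial is a finite sum of separable ones over $\mathbb F$, so (B) gives rank $O(L)$. If $\kappa>0$, then (A) gives the reverse estimate. If $\kappa=0$, all elementary divisors are linear. The commuting operators $\partial_\ell$ are then simultaneously diagonalisable over $\mathbb F$, so $f$ is a combination of exponentials with exponents in $\mathbb F^d$. Each such exponential has quantics rank 1. ∎

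## 3 Ranks of model functions

### 3.1 Polynomials in one variable

**Theorem 3.1** *Let $f\in\mathbb F[x]$ have degree $m\ge1$. Put $\delta=m-\lfloor m/q\rfloor$, $k_0=\lceil\log_q(m+1)\rceil$ and $B=m(m+1)/2$. Then, for every $L\ge1$,*

$$\delta(L-2k_0)-B(1+\ln B)\ \le\ \operatorname{rank}_{\mathbb F}Q_Lf\ \le\ \delta L+1 .$$

*In particular, for $q=2$ the rank is $\lceil m/2\rceil L+O(m^2\log(m+1))$, with an absolute constant.*

*Proof.* Here $A=\mathbb F[t]/(t^{m+1})$ and $\kappa=\delta$. Lemma 2.5 applies to every mode, so the product in (2.8) has degree at most $\delta L$. Lagrange interpolation gives the upper bound.

For the lower bound we may assume $L\ge2k_0$, and we follow §2.5. There is only one eigenvalue, so no weight needs to be small.

In Step 4 of Lemma 2.4 we now have $\Lambda=0$. The coefficient of $t^i$ in $e^{jwt}\sigma$ has degree at most $i$ in $w$. Hence the nonzero minor $\Delta$ is a polynomial in $w$ of degree at most $B$.

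If the left side of (2.4) has codimension $b(w)$, then $\Delta$ vanishes to order at least $b(w)$ at $w$. So among $r$ unused modes there is one with $b(w_k)\le\lfloor B/r\rfloor$. Adding it increases $\dim X_I$ by at least $\delta-\lfloor B/r\rfloor$. Sum over $r=L-2k_0,\dots,1$ and use $\sum_{r\ge1}\lfloor B/r\rfloor\le B(1+\ln B)$. ∎

**Remark 3.2** The functions $f((e^{\varepsilon x}-1)/\varepsilon)$ are sums of at most $m+1$ exponentials with real exponents, and they converge to $f$ as $\varepsilon\to0$. Hence, for

$$m+1\le R<\operatorname{rank}_{\mathbb F}Q_Lf,$$

the least-squares problem for a rank-$R$ approximation of $Q_Lf$ has infimum zero and no minimiser (cf. [9]). Theorem 3.1 locates the upper end of this range, which is relevant to the fitting problems considered in [12].

### 3.2 Exact ranks for multivariate polynomials

In this subsection $\mathbb F=\mathbb C$, and direction $\ell$ has its own number $L_\ell$ of digits. We put

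$$n_\ell=m_\ell+1\ge2,\qquad n=\prod_\ell n_\ell,\qquad A=\mathbb C[t_1,\dots,t_d]/(t_1^{n_1},\dots,t_d^{n_d}).$$

We first sharpen Lemma 2.6.

**Lemma 3.3** *Let $\psi$ be a nondegenerate functional on $A$, and let $D_\ell\ge3m_\ell$. On polynomials of degree at most $D_\ell$ in $t_\ell$, the functional $\psi$ is a linear combination of*

$$R_0=n\Big(1+\sum_\ell\frac{D_\ell-2m_\ell}{n_\ell}\Big)$$

*point evaluations.*

*Proof.* By nondegeneracy, $\psi(P)$ is the coefficient of $t^m$ in $P/H_0$, for some polynomial $H_0$ with $H_0(0)\ne0$ and $\deg_{t_\ell}H_0\le m_\ell$. Put $E_\ell=D_\ell-2m_\ell\ge m_\ell$.

The sets $Z_c=\{t:t_\ell^{n_\ell}=c\text{ for all }\ell\}$, $c\ne0$, are the fibres of an unramified $n$-sheeted covering of $\mathbb C\setminus\{0\}$ by a smooth algebraic curve. On this curve, $H_0/(ct^E)$ tends to $\infty$ as $c\to0$ and to $0$ as $c\to\infty$. It is therefore nonconstant on each component. Choose a regular value $\eta\neq0$ of this function, and set

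$$H=H_0-\eta ct^E.$$

All zeros of $H$ on the curve are simple. The holomorphic function $\prod_{t\in Z_c}H$ of $c$ tends to $H_0(0)^n\neq0$ at the origin and grows like $|c|^{R_0}$ at infinity. So it is a polynomial of degree $R_0$, and $H$ has exactly $R_0$ zeros $\xi_s$ on the curve.

For $P$ of the given degrees, define

$$\Psi(c)=\sum_{t\in Z_c}\frac{P(t)}{n\,t^mH(t,c)} .$$

For $a\in\mathbb Z^d$, the sum $\sum_{t\in Z_c}t^a/(nt^m)$ equals $c^{b_1+\dots+b_d}$ if $a_\ell=m_\ell+n_\ell b_\ell$ with integers $b_\ell$. It vanishes otherwise.

Near $c=0$, expand $P/H$ as a power series in $t$ and $c$. Only $b_\ell\ge0$ occur. Thus $\Psi$ is holomorphic at $0$, with $\Psi(0)=\psi(P)$.

Near $c=\infty$, use

$$\frac PH=-\sum_{i\ge0}\frac{PH_0^i}{(\eta ct^E)^{i+1}}.$$

Each monomial $t^a$ here has $a_\ell\le D_\ell-E_\ell=2m_\ell$, so only $b_\ell\le0$ occur. Thus $\Psi(c)=O(1/c)$.

The residue theorem for $\Psi(c)\,dc/c$ now gives $\psi(P)=\sum_s\gamma_sP(\xi_s)$. Since the zeros of $H$ are simple, the coefficients $\gamma_s$ do not depend on $P$. ∎

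**Proposition 3.4** *Let $T(\mathbf j)=\psi(\prod_\nu P_{\nu,j_\nu})$, with $\psi$ nondegenerate on $A$. Suppose that there are $L_\ell$ modes in direction $\ell$, and that for each of them the polynomials $P_{\nu,j}$ span $\mathbb C[t_\ell]_{\le\delta_\ell}$. If $\delta_\ell$ divides $m_\ell$ and $\delta_\ell L_\ell\ge3m_\ell$ for all $\ell$, then*

$$\operatorname{rank}_{\mathbb C}T=\prod_{\ell=1}^d(m_\ell+1)\cdot\Big(1+\sum_{\ell=1}^d\frac{\delta_\ell L_\ell-2m_\ell}{m_\ell+1}\Big).\tag{3.1}$$

*Proof.* Lemma 3.3 with $D_\ell=\delta_\ell L_\ell$ gives the upper bound.

For the lower bound, choose disjoint sets $I_0$ and $J$, each containing $m_\ell/\delta_\ell$ modes in direction $\ell$ for every $\ell$. Then $V_{I_0}=V_J=A$.

Every spanning family of $A$ has $n/n_\ell$ members that form a basis modulo $t_\ell A$. By Nakayama's lemma and a dimension count, they form a basis of $A$ as a free module over $\mathbb C[t_\ell]/(t_\ell^{n_\ell})$. Multiplying their span by $\mathbb C[t_\ell]_{\le\delta_\ell}$ thus gives a space of dimension $(\delta_\ell+1)n/n_\ell$.

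By (2.3), each of the remaining $L_\ell-2m_\ell/\delta_\ell$ modes in direction $\ell$ increases $\dim X_I$ by at least $\delta_\ell n/n_\ell$. Starting from $\dim X_{I_0}\ge n$, Lemma 2.3(A) gives the lower bound in (3.1). ∎

**Theorem 3.5** *Let $f$ be a polynomial of degree $m_\ell\ge1$ in $x_\ell$ whose coefficient of $x_1^{m_1}\cdots x_d^{m_d}$ is nonzero. Suppose that for each $\ell$, either $m_\ell<q$ and $L_\ell\ge3$, or $m_\ell=q=2$ and $L_\ell\ge6$. Then the complex canonical rank of its quantics image is (3.1), with $\delta_\ell=m_\ell-\lfloor m_\ell/q\rfloor$.*

*Proof.* If $m_\ell<q$, the Taylor polynomials of degree $m_\ell$ of $e^{jw_kt_\ell}$, $0\le j<q$, span $\mathbb C[t_\ell]_{\le m_\ell}$ by (H). If $m_\ell=q=2$, use the polynomials $1\mp w_kt_\ell/2$ of Proposition 1.1. In the resulting representation (2.8), the functional $\psi$ is nondegenerate. Proposition 3.4 applies. ∎

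Let $\mathsf D_{L,m}$ be the Dicke tensor: the binary tensor of order $L$ whose entry is 1 when exactly $m$ indices equal 1, and 0 otherwise. The $W$-state is $\mathsf W_L=\mathsf D_{L,1}$.

**Corollary 3.6** *If $m_\ell\ge1$ and $L_\ell\ge3m_\ell$ for all $\ell$, then $\bigotimes_\ell\mathsf D_{L_\ell,m_\ell}$ has complex rank (3.1) with all $\delta_\ell=1$. In particular, for $L_1,\dots,L_d\ge3$,*

$$\operatorname{rank}_{\mathbb C}\big(\mathsf W_{L_1}\otimes\dots\otimes\mathsf W_{L_d}\big)=2^{d-1}(L_1+\dots+L_d-2d+2).$$

*Proof.* In Proposition 3.4 take $P_{\nu,0}=1$ and $P_{\nu,1}=t_\ell$, and let $\psi$ extract the coefficient of $t^m$. ∎

The upper bound in the last formula is due to [5], where it is proved for the partially symmetric rank. Our lower bound shows that the two ranks coincide. For example, $\mathsf W_3\otimes\mathsf W_3\otimes\mathsf W_3$ has rank 20.

### 3.3 Trigonometric functions and Chebyshev nodes

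Table 3.1 lists values of (2.2) for binary folding. The parameter $\lambda$ is real, and the frequencies $\omega,\omega_\ell$ are real and nonzero.

| $f$ | $\kappa_{\mathbb C}$ | $\kappa_{\mathbb R}$ |
|---|---|---|
| $x^me^{\lambda x}$ | $\lceil m/2\rceil$ | $\lceil m/2\rceil$ |
| $x^m\sin\omega x$ | $2\lceil m/2\rceil$ | $m+1$ |
| $\prod_{\ell=1}^d\sin\omega_\ell x_\ell$ | $0$ | $d\,2^{d-1}$ |
| $(x_1\cdots x_d)^m$ | $d\lceil m/2\rceil(m+1)^{d-1}$ | $d\lceil m/2\rceil(m+1)^{d-1}$ |

*Table 3.1: The slope $\kappa$ in $\operatorname{rank}Q_Lf=\kappa L+O(1)$ for $q=2$.*

The third row contains the Dirichlet eigenfunctions of the Laplacian on a cube. Each is a single term with QTT ranks at most 2 in the two-level format of [11, §2.2], while the slope of its real canonical rank is exponential in $d$.

**Corollary 3.7** *Let $p=\sum_{i=0}^mc_iT_i$ be a fixed real polynomial in the Chebyshev basis, with exactly $s\ge1$ nonzero coefficients among $c_1,\dots,c_m$. Sample it at the nodes $\cos(\pi j/(N-1))$, $0\le j<N=q^L$. The quantics image has real rank $sL+O(1)$ and complex rank at most $2s+1$.*

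*Proof.* Take $f(x)=p(\cos\pi x)$ and $h=1/(N-1)$. The annihilator of $f$ is generated by the product of the $s$ distinct quadratics $t^2+i^2\pi^2$ with $i\ge1$ and $c_i\ne0$, together with the factor $t$ if $c_0\neq0$. Hence $\kappa_{\mathbb R}=s$, and Theorem 2.2 applies. Over $\mathbb C$, the function $f$ is a sum of at most $2s+1$ exponentials. ∎

For $q=2$ and a generic real polynomial of degree $m$, passing from a uniform grid to Chebyshev nodes thus makes the complex rank bounded. It changes the slope of the real rank from $\lceil m/2\rceil$ to $m$.

## 4 Conclusions

For exponential polynomials of product type, the canonical quantics rank is $\kappa L+O(1)$. In one variable, each prime-power factor of degree $e$ in the minimal differential equation contributes $e-\lceil e/q\rceil$ to $\kappa$. This is the degree of the associated Hermite–Padé approximant. In several variables the contributions combine by the product rule (2.2). The same lower-bound argument gives exact complex ranks for a class of multivariate polynomials and for products of $W$-states.

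Two questions remain open. We have not determined the bounded term in general, in particular for binary polynomials of degree at least 3. For multivariate functions that are not of product type, we obtain the order of growth and the lower bound $\kappa L-O(1)$, but not the exact slope.

## References

[1] A. Alder and V. Strassen, *On the algorithmic complexity of associative algebras.* Theoret. Comput. Sci. 15 (1981), 201–211.

[2] B. Alexeev, M. Forbes, and J. Tsimerman, *Tensor rank: some lower and upper bounds.* arXiv:1102.0072, 2011.

[3] E. Ballico, A. Bernardi, M. Christandl, and F. Gesmundo, *On the partially symmetric rank of tensor products of W-states and other symmetric tensors.* Rend. Lincei Mat. Appl. 30 (2019), 93–124.

[4] D. Bini, *Relations between exact and approximate bilinear algorithms. Applications.* Calcolo 17 (1980), 87–97.

[5] S. Canino, A. Casarotti, and P. Santarsiero, *A new bound on the rank of tensor product of W-states.* arXiv:2512.05828, 2025.

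[6] L. Chen, E. Chitambar, R. Duan, Z. Ji, and A. Winter, *Tensor rank and stochastic entanglement catalysis for multipartite pure states.* Phys. Rev. Lett. 105 (2010), 200501.

[7] L. Chen and S. Friedland, *The tensor rank of tensor product of two three-qubit W states is eight.* Linear Algebra Appl. 543 (2018), 1–16.

[8] D.V. Chudnovsky and G.V. Chudnovsky, *Algebraic complexities and algebraic curves over finite fields.* J. Complexity 4 (1988), 285–316.

[9] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem.* SIAM J. Matrix Anal. Appl. 30 (2008), 1084–1127.

[10] Ch. Hermite, *Sur la fonction exponentielle.* C. R. Acad. Sci. Paris 77 (1873).

[11] B.N. Khoromskij, *$O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling.* Preprint 55/2009, MPI MiS, Leipzig, revised August 2010.

[12] B.N. Khoromskij, K.K. Naraparaju, and J. Schneider, *Quantized-CP approximation and sparse tensor interpolation of function generated data.* arXiv:1707.04525, 2017.

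[13] J. Li, *Rank and border rank additivity of complex tensors with a Hankel summand.* arXiv:2610.24982, 2026.

[14] K. Mahler, *Perfect systems.* Compositio Math. 19 (1968), 95–166.

[15] M.J. Mohlenkamp and L. Monzón, *Trigonometric identities and sums of separable functions.* Math. Intelligencer 27 (2005), 65–69.

[16] J. Zuiddam, *A note on the gap between rank and border rank.* Linear Algebra Appl. 525 (2017), 33–44.
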